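# RANDOMIZED ADAPTIVE METHODS FOR FRAMES OF SUBSPACES WITHOUT A BOUNDED PROJECTOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimality proofs for adaptive frame methods usually assume that the orthogonal projector onto the range of the analysis operator preserves sparsity. We construct a randomized algorithm that needs neither this assumption nor a dual frame. It applies to every frame of subspaces of bounded dimension in which the operator is $s^*$-compressible. If the solution has an expansion of approximation order $s<\min\{1/2,s^*\}$, the algorithm reaches accuracy $\epsilon$ with expected work $O(\epsilon^{-1/s})$, apart from a logarithmic factor for bookkeeping. For positive definite operators and weights bounded below, the same bound holds for $s<\min\{1,s^*\}$ and almost every solution with coefficients in $\ell_\tau$, $1/\tau=s+1/2$. Here "almost every" refers to independent relative perturbations of the coefficients. For these solutions the expected number of terms is $O(\epsilon^{-1/s})$ for every $s<s^*$, at polynomial cost.

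**Keywords:** frame of subspaces, best $N$-term approximation, adaptive algorithm, randomized algorithm, smoothed analysis.

**AMS Subject Classification:** 65J10, 65F10, 65Y20, 42C15

## 1. Introduction and preliminaries

This paper concerns the cost of solving an operator equation adaptively when the solution is expanded in a redundant system. For Riesz bases, Cohen, Dahmen and DeVore [5] showed that the rate of best $N$-term approximation can be attained with work proportional to $N$. For a frame the discrete operator has a kernel, and errors that fall into the kernel are never corrected. Stevenson [17] controlled them by assuming that the orthogonal projector $Q$ onto the range of the analysis operator is bounded on a weak $\ell_\tau$ space; see also [7]. Jamali and Shokri Ternoniz [13] carried this method, with the same assumption, over to frames of subspaces.

The projector involves the inverse of the frame operator, so the assumption is hard to verify. The known ways around it use further structure, such as an explicit compressible projector [17, 11] or a domain decomposition [18]. For arbitrary dictionaries, greedy algorithms attain rates up to $1/2$ [2], but these results count terms and not operations. Recovery beyond that rate has relied on restricted isometry [6] or, for random coefficients, on incoherence [14]. A frame need have neither property.

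We give one algorithm for all frames of subspaces of bounded dimension in which the operator is $s^*$-compressible. Its output always meets the prescribed tolerance, and it has the following properties.

- For $s<\min\{1/2,s^*\}$, its expected work is of optimal order for every solution of approximation order $s$ (Theorem 3.2).
- Suppose that the diagonal blocks of the matrix are uniformly invertible. For almost every solution with coefficients in $\ell_\tau$, the expected number of terms is of optimal order for every $s<s^*$. The expected work is of optimal order if also $s<1$, and polynomial otherwise (Theorem 4.1).

Both statements follow from Theorem 3.1, which bounds the cost by a measure of the cancellation in the discrete equation. Section 4 also examines the thresholds $1/2$ and $1$.

Several ingredients come from other fields. We use acceleration by Poisson clocks [10], nonuniform coordinate sampling [1], the duality map of $\ell_p$ [15], and sampling by squared norms [4]. Weights taken from the right-hand side appear in the adaptive Lasso [12], and our notion of "almost every" is that of smoothed analysis [16]. Random sparsification was analyzed for nonsingular $\ell_1$-contractive systems in [19]. The main new steps are a sparse extension of the equation and a rule that updates each unknown at a rate determined by its current local energy.

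Let $L$ be a bounded invertible operator on a real separable Hilbert space $H$. We seek $u\in H$ with
$$Lu=f. \tag{1}$$
Closed subspaces $H_\lambda$, $\lambda\in\Lambda$, with orthogonal projections $\pi_\lambda$ and weights $v_\lambda>0$, form a *frame of subspaces* [3] if, for some $0<A\le B<\infty$,
$$A\|g\|^2\le\sum_\lambda v_\lambda^2\|\pi_\lambda g\|^2\le B\|g\|^2\qquad(g\in H).$$
Let $\mathbb H$ be the $\ell_2$-sum of the $H_\lambda$, and let $TV=\sum_\lambda v_\lambda V_\lambda$ be the synthesis operator. Then $TU=u$ if and only if
$$MU=F,\qquad M=T^*LT,\quad F=T^*f. \tag{2}$$
Since $F-MV=T^*L(u-TV)$, we have
$$\|u-TV\|\le c_*\|F-MV\|,\qquad c_*=A^{-1/2}\|L^{-1}\|. \tag{3}$$

For $s>0$ we always put $\tau=(s+\frac12)^{-1}$. The space $\ell^w_\tau$, of vector or scalar sequences, is defined by
$$|V|_\tau=\sup_{h>0}\,h\,\big(\#\{\lambda:\|V_\lambda\|>h\}\big)^{1/\tau}<\infty .$$
This quantity is equivalent to $\sup_{N\ge0}(N+1)^s\rho_N(V)$, where $\rho_N(V)$ is the error of best $N$-term approximation [5]. Summation over dyadic ranges gives, for $0<a<\tau$,
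$$\sum_{\|V_\lambda\|\le1}\|V_\lambda\|^2+\sum_{\|V_\lambda\|>1}\|V_\lambda\|^a\,(1+\log\|V_\lambda\|)\le C_{a,\tau}|V|_\tau^\tau. \tag{4}$$

**Assumption.** The following conditions hold throughout.

(A1) $\dim H_\lambda\le m$ for all $\lambda$.

(A2) $M$ is $s^*$-compressible. That is, for each $\sigma<s^*$ there are a constant $C_M$ and matrices $M_j$, $j\ge0$, with at most $2^j$ nonzero blocks in each row and column, such that $\|M-M_j\|\le C_M2^{-j\sigma}$. A row or column of $M_j$ can be produced in $O(2^j)$ operations.

(A3) The norm of $F$ is known, and the blocks of $F$ can be read in order of decreasing norm at unit cost each.

We count as one unit of *work* an elementary operation on real numbers or blocks, a random draw, or an access to a balanced search tree. In a run with parameter $N$ the trees have size $O(N)$. Counting their internal steps adds a factor $O(\log 2N)$, as sorting does in [5, 13].

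We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on $m$, $\|M\|$, $C_M$, $c_*$ and the exponents fixed below.

**Lemma 1.1** ([5]). *If $s<s^*$, then $|MV|_\tau\lesssim|V|_\tau$.*

**Proof.** Choose $s<\sigma<s^*$ and $s/\sigma<\beta<1$. Let $V^{(j)}$ contain the blocks of $V$ whose ranks by size lie in $[2^j,2^{j+1})$, so that $\|V^{(j)}\|\lesssim2^{-js}|V|_\tau$. The vector $\sum_{j\le J}M_{\lfloor\beta(J-j)\rfloor}V^{(j)}$ has $O(2^J)$ nonzero blocks and differs from $MV$ by $O(2^{-Js}|V|_\tau)$. $\square$

## 2. A sparse extension of the equation

Fix numbers $r,\sigma,\vartheta$ such that
$$0<r<\sigma<s^*,\qquad 0\le\vartheta\le2r,\qquad \vartheta>r-\tfrac12. \tag{5}$$
The algorithm will treat all rates $s<r$ without knowing $s$. Put
$$\varrho=(r+\tfrac12)^{-1},\qquad p=(1+\vartheta)\varrho,\qquad q=\frac p{p-1}.$$
By (5),
$$1<p\le2\le q,\qquad \frac12-\frac1q=\frac1p-\frac12\le r. \tag{6}$$
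Choose $1<\gamma<\sigma/r$ and let $d_i=2^{\gamma i}$. Given $N\ge1$, let $I$ be the largest integer with $d_I\le N$.

Write $D_0=M_0$ and $D_i=M_i-M_{i-1}$. We give each $D_i$ its own copy of the unknown, so that the expensive matrices can be applied less often than the cheap ones. For $X=(X^0,\dots,X^I)\in\mathbb H^{I+1}$, set $V^i=d_i^rX^i/c_0$ and $V^{I+1}=0$, and define
$$GX=\Big(\sum_{i=0}^ID_iV^i,\ \ d_0^{-r}(V^0-V^1),\ \dots,\ d_I^{-r}(V^I-V^{I+1})\Big).$$
Here $c_0$ is a fixed upper bound for $1+2^{\gamma r}+\sum_{i\ge0}d_i^r\|D_i\|$. The series converges because $\gamma r<\sigma$, and this choice gives $\|G\|\le1$.

The columns of $G$ are indexed by pairs $\alpha=(i,\lambda)$, and we call $i$ the *level* of $\alpha$. The columns of level $i$ form a matrix with at most $2^{i+2}$ nonzero blocks in each row and column.

Let $\tilde F$ consist of the blocks of $F$ of norm greater than $1$, and put $b=(\tilde F,0,\dots,0)$. Other thresholds will be obtained by scaling $F$.

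**Lemma 2.1.** *With $c_1=1+C_M\sum_{i\ge0}2^{-i\sigma}d_i^r$, every $X$ satisfies*
$$\|\tilde F-MV^0\|\le c_1\|b-GX\|.$$

**Proof.** Summation by parts gives
$$MV^0-\sum_{i=0}^ID_iV^i=\sum_{i=0}^I(M-M_i)(V^i-V^{i+1}). \tag{7}$$
Now use (A2), together with $\|V^i-V^{i+1}\|\le d_i^r\|b-GX\|$ and $\|\tilde F-\sum_iD_iV^i\|\le\|b-GX\|$. $\square$

To $\alpha=(i,\lambda)$ we attach a weight and an amplitude,
$$e_\alpha=\max\{d_i,\|F_\lambda\|^\varrho\},\qquad a_\alpha=e_\alpha^{1/2}(e_\alpha/d_i)^r=d_i^{-r}e_\alpha^{1/\varrho}.$$
Both are determined by $\tilde F$. Let $\mathcal A_0=\{(i,\lambda):i\le I,\ \|F_\lambda\|^\varrho>d_i\}$. Outside this finite set, $e_\alpha=d_i$ and $a_\alpha=d_i^{1/2}$.

For a solution $U$ of (2), define
$$W_\lambda=\|U_\lambda\|\max\Big\{1,\frac{\|U_\lambda\|}{\|F_\lambda\|}\Big\}^{\vartheta},\qquad K=|W|_\tau. \tag{8}$$
We take $W_\lambda=\|U_\lambda\|$ if $U_\lambda=0$ or $\vartheta=0$. Otherwise $W_\lambda=K=\infty$ if $F_\lambda=0$. Thus $K\ge|U|_\tau$, with equality for $\vartheta=0$. For $\vartheta>0$, a coefficient is charged more when cancellation hides it in $F$.

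**Lemma 2.2.** *Let $s<r$, and suppose that (2) has a solution with $K^\tau\le N$. Then there is a finitely supported $\bar X$ such that, with $\bar y=b-G\bar X$ and $\bar x_\alpha=\bar X_\alpha/a_\alpha$,*
$$\mathcal E:=\|\bar y\|^2+\sum_{\alpha\in\mathcal A_0\cup\operatorname{supp}\bar X}e_\alpha\big(1+\|\bar x_\alpha\|^p\big)\lesssim K^\tau .$$

**Proof.** Note that $\varrho<\tau$, and that $|F|_\tau\lesssim K$ by Lemma 1.1. Let $\bar V^i$ be the restriction of $U$ to $\{\lambda:\|U_\lambda\|^\varrho>d_i\}$, and put $\bar X^i=c_0d_i^{-r}\bar V^i$. Since $\|U_\lambda\|^\varrho\le\max\{1,K^\tau\}\le N<d_{I+1}$, we have $\bar V^{I+1}=0$, as required.

On the support of $\bar V^i-\bar V^{i+1}$,
$$\|U_\lambda\|^2=\|U_\lambda\|^{\varrho(1+2r)}\le d_{i+1}^{2r}\|U_\lambda\|^\varrho .$$
These supports are disjoint, so (4) gives
$$\sum_id_i^{-2r}\|\bar V^i-\bar V^{i+1}\|^2\lesssim\sum_{\|U_\lambda\|>1}\|U_\lambda\|^\varrho\lesssim K^\tau .$$
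By (7), the first component of $\bar y$ is
$$(\tilde F-F)+M(U-\bar V^0)+\sum_i(M-M_i)(\bar V^i-\bar V^{i+1}).$$
The first two terms have norm $O(K^{\tau/2})$ by (4). So does the third, by the preceding estimate and (A2). Hence $\|\bar y\|^2\lesssim K^\tau$.

For $x>1$, at most $1+\log_2x$ levels satisfy $d_i<x$. Applying (4) to $F$ and $U$, we obtain $\sum_{\mathcal A_0\cup\operatorname{supp}\bar X}e_\alpha\lesssim K^\tau$. Finally, for $\alpha=(i,\lambda)\in\operatorname{supp}\bar X$,
$$e_\alpha\|\bar x_\alpha\|^p=c_0^p\,e_\alpha^{-\vartheta}\|U_\lambda\|^{(1+\vartheta)\varrho}\le c_0^pW_\lambda^\varrho .$$
Each such $\lambda$ has $W_\lambda>1$ and occurs on $O(1+\log W_\lambda)$ levels. Applying (4) to $W$ completes the proof. $\square$

## 3. An adaptive algorithm based on the extended equation

The algorithm runs over a time interval $0\le t\le1$. Its state consists of a finite *active set* $\mathcal A\supset\mathcal A_0$ and two vectors $X,z\in\mathbb H^{I+1}$ supported in $\mathcal A$. From these we form
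$$y=tb-GX,\qquad g=G^*y,\qquad Z_\alpha=a_\alpha\|z_\alpha\|^{q-2}z_\alpha .$$
We put $E_\alpha=e_\alpha\max\{1,\|z_\alpha\|^q\}$ for $\alpha\in\mathcal A$ and $E_\alpha=0$ otherwise. The total energy is
$$\mathcal N=\|y\|^2+\sum_\alpha E_\alpha .$$

The model for the algorithm is the system $X'=Z$, $z_\alpha'=a_\alpha g_\alpha/e_\alpha$. We replace the second equation by random jumps, which are more frequent where the energy is large. For integers $i,k\ge0$ with $\Gamma=2^kd_i\le N$, an index $\alpha$ of level $i$ has *class* $(i,k)$ if
$$\Gamma\le\max\{E_\alpha,\|g_\alpha\|^2\}<2\Gamma .$$
If $\mathcal N\le N$, every index has exactly one class, except for the inactive indices with $\|g_\alpha\|^2<d_i$, which have none.

Computing all of $g$ would be too expensive. The following routine finds its large blocks.

**DETECT** $[i,k]$

(i) If $y=0$, return the empty set. Otherwise put $\Gamma=2^kd_i$, $n=\lceil256mN/\Gamma\rceil$ and $J=i+\lceil(k+1)(r+1)\rceil$.

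(ii) Repeat the following $2J$ times, independently. Draw independent rows $\mu_1,\dots,\mu_n$ with probabilities $\|y_\mu\|^2/\|y\|^2$. For the indices $\alpha$ of level $i$ that occur in these rows, compute
$$\hat g_\alpha=\frac{\|y\|^2}n\sum_{j=1}^n\frac{G_{\mu_j\alpha}^*\,y_{\mu_j}}{\|y_{\mu_j}\|^2}.$$
Give $\alpha$ a vote if $\|\hat g_\alpha\|\ge\frac12\sqrt\Gamma$.

(iii) Return the indices with at least $J$ votes.

**Lemma 3.1.** *Let $\|y\|^2\le N$. Each index of level $i$ with $\|g_\alpha\|^2\ge\Gamma$ is returned with probability at least $1-4^{-J}$. The expected number of returned indices is $O(N/\Gamma)$.*

**Proof.** Put $\hat g_\alpha=0$ for indices that do not occur. Then $\mathbb E\hat g_\alpha=g_\alpha$. Bounding operator norms by Hilbert–Schmidt norms gives $\sum_\mu\|G_{\mu\alpha}\|^2\le m\|G\|^2\le m$. Therefore
$$\mathbb E\|\hat g_\alpha-g_\alpha\|^2\le\frac{\|y\|^2}n\sum_\mu\|G_{\mu\alpha}\|^2\le\frac\Gamma{256},$$
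and $\|\hat g_\alpha-g_\alpha\|\ge\frac14\sqrt\Gamma$ has probability at most $1/16$. An index with $\|g_\alpha\|^2\ge\Gamma$ is thus missed with probability at most $\binom{2J}J16^{-J}\le4^{-J}$.

At most $16N/\Gamma$ indices satisfy $\|g_\alpha\|>\frac14\sqrt\Gamma$. Every other index receives a vote in a given repetition with some probability $p_\alpha\le1/16$. It is returned with probability at most $(4p_\alpha)^J\le4^{2-J}p_\alpha$. One repetition casts at most $n2^{i+2}$ votes, so $\sum p_\alpha\le n2^{i+2}$. Since $J\ge i$, these indices contribute at most $64n$ to the expectation. $\square$

**RELAX** $[F,N]$

(i) Set $t=0$, $X=z=0$ and $\mathcal A=\mathcal A_0$. If $\mathcal N>N$, report failure.

(ii) For each pair $(i,k)$ with $2^kd_i\le N$, start an independent Poisson clock of rate $\nu_k=2^{q+(k+1)r}$. Between rings, keep $z$ and $\mathcal A$ fixed and let $X'=Z$.

(iii) When clock $(i,k)$ rings at a time $t<1$, do the following.

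- (iii.1) If $\mathcal N>N$, report failure.
- (iii.2) List the indices of level $i$ with $E_\alpha\ge2^kd_i$, and add those returned by **DETECT** $[i,k]$. Compute $g_\alpha$ exactly for the listed indices. Let $S$ consist of those that have class $(i,k)$.
- (iii.3) Add $S$ to $\mathcal A$, and set, simultaneously for all $\alpha\in S$,
$$z_\alpha:=z_\alpha+\frac{a_\alpha}{e_\alpha\nu_k}\,g_\alpha,\qquad X_\alpha:=X_\alpha+g_\alpha .$$

(iv) At $t=1$, report failure if $\mathcal N>N$. Otherwise return $V^0=X^0/c_0$.

Since $\#\mathcal A\le\mathcal N$, Lemma 2.1 shows that a returned vector satisfies
$$\#\operatorname{supp}V^0\le N,\qquad\|\tilde F-MV^0\|\le c_1\sqrt N. \tag{9}$$

**Lemma 3.2.** *For every $F$, the expected work of **RELAX** $[F,N]$ is $O(w(N))$, where $w(N)=N$ if $r<1$ and $w(N)=N^r\log_2^2(2N)$ if $r\ge1$.*

**Proof.** Step (i) costs $O(N)$, because the enumeration of $\mathcal A_0$ can stop once its total weight exceeds $N$. Step (iv) also costs $O(N)$.

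Between rings, $X$ and $y$ are affine in $t$. We store their coefficients, so the passage of time costs nothing. An update at one index of level $i$ changes the coefficients of $O(2^i)$ blocks of $y$. At most $O(N)$ blocks of $y$ are stored, since $2^i\le e_\alpha$.

Keep these blocks at the leaves of a balanced tree. At each node, store the quadratic polynomial in $t$ that gives $\sum\|y_\mu\|^2$ over the leaves below it. Then evaluating $\|y\|^2$, drawing a row and changing a block each take one access. We also maintain $\sum E_\alpha$, and keep the active indices of each level ordered by $E_\alpha$.

Consider a ring of clock $(i,k)$ that passes (iii.1), and let $\Gamma=2^kd_i$. **DETECT** costs $O(Jn2^i)$. At most $N/\Gamma$ indices have $E_\alpha\ge\Gamma$, so by Lemma 3.1 the list has expected length $O(N/\Gamma)$. Each listed index costs $O(2^i)$. Given the current state, the ring therefore has expected cost $O((i+k+1)2^iN/\Gamma)$. The clock rings $\nu_k$ times on average, and the total is bounded by a multiple of
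$$N\sum_{i\ge0}\ \sum_{0\le k\le\log_2N}(i+k+1)\,2^{-(\gamma-1)i}\,2^{(r-1)k}\lesssim w(N).\qquad\square$$

The next lemma is the main step of the analysis.

**Lemma 3.3.** *Let $s<r$, and let $K$ be given by (8) for some solution of (2). Then **RELAX** $[F,N]$ fails with probability $O(K^\tau/N)$.*

**Proof.** We may assume that $K^\tau\le N$. Take $\bar X,\bar x,\bar y,\mathcal E$ from Lemma 2.2. We may also assume that $\mathcal E\le N$, so that step (i) does not fail. Define
$$\Phi=\frac12\|y\|^2+\sum_{\alpha\in\mathcal A}e_\alpha\Big(\frac14+\frac{\|z_\alpha\|^q}q-\langle z_\alpha,\bar x_\alpha\rangle\Big)+3\mathcal E .$$
Young's inequality gives $\langle z_\alpha,\bar x_\alpha\rangle\le\|z_\alpha\|^q/(2q)+2\|\bar x_\alpha\|^p$. Hence
$$\Phi\ge\frac{\mathcal N}{2q}+\mathcal E,\qquad\Phi(0)\le4\mathcal E. \tag{10}$$
We estimate the mean rate of change of $\Phi$ at a state with $\mathcal N\le N$.

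*Step 1: one ring.* Let clock $(i,k)$ ring, and put $\Gamma=2^kd_i$. Write $g_S$ for the restriction of $g$ to $S$. The vector $y$ becomes $y-Gg_S$. Since $\|G\|\le1$, the change in $\frac12\|y\|^2$ is
$$-\|g_S\|^2+\tfrac12\|Gg_S\|^2\le-\tfrac12\|g_S\|^2. \tag{11}$$

Let $\alpha$ have class $(i,k)$, and put $R=2\Gamma/e_\alpha$. Whether or not $\alpha$ is active,
$$1<R\le2^{k+1},\qquad\|z_\alpha\|^q\le R,\qquad\|g_\alpha\|^2\le Re_\alpha,\qquad a_\alpha=e_\alpha^{1/2}\,2^{(k+1)r}R^{-r}. \tag{12}$$
If $\alpha\in S$, then by (12) and (6) the increment $\Delta$ of $z_\alpha$ satisfies
$$\|\Delta\|=2^{-q}e_\alpha^{-1/2}R^{-r}\|g_\alpha\|\le R^{1/2-r}\le R^{1/q}.$$
The Hessian of $\|z\|^q/q$ has norm $(q-1)\|z\|^{q-2}$. The Taylor remainder in the term of $\Phi$ belonging to $\alpha$ is therefore at most
$$\frac{q-1}2\,e_\alpha\,(2R^{1/q})^{q-2}\|\Delta\|^2=(q-1)2^{-q-3}R^{1-2/q-2r}\|g_\alpha\|^2\le\tfrac14\|g_\alpha\|^2,$$
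again by (6). The linear term is $\nu_k^{-1}\langle g_\alpha,Z_\alpha-\bar X_\alpha\rangle$.

If $\alpha\in S$ was inactive, its activation adds $e_\alpha/4$ to $\Phi$. In that case $e_\alpha=d_i\le\Gamma\le\|g_\alpha\|^2$. Thus (11) pays for both the remainders and the activations, and the jump of $\Phi$ is at most
$$\nu_k^{-1}\sum_{\alpha\in S}\langle g_\alpha,Z_\alpha-\bar X_\alpha\rangle. \tag{13}$$

*Step 2: the mean rate of change.* Between rings,
$$\Phi'=\langle y,b-GZ\rangle=\langle y,\bar y\rangle-\sum_\alpha\langle g_\alpha,Z_\alpha-\bar X_\alpha\rangle .$$
The sum is finite. Let $\mathcal D\Phi$ be this derivative plus the sum, over all clocks, of the rate times the expected jump. Let $P_\alpha$ be the probability that $\alpha\in S$ when the clock of its class rings, with $P_\alpha=0$ if $\alpha$ has no class. By (13),
$$\mathcal D\Phi\le\langle y,\bar y\rangle+\sum_\alpha(1-P_\alpha)\,a_\alpha\|g_\alpha\|\,\big(\|z_\alpha\|^{q-1}+\|\bar x_\alpha\|\big).$$

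We claim that $(1-P_\alpha)a_\alpha\|g_\alpha\|\le e_\alpha$ for every $\alpha$. If $\alpha$ has no class, this holds because $a_\alpha^2=e_\alpha=d_i>\|g_\alpha\|^2$. If $\alpha$ has class $(i,k)$, then $E_\alpha\ge\Gamma$ or $\|g_\alpha\|^2\ge\Gamma$, so $1-P_\alpha\le4^{-J}$ by (iii.2) and Lemma 3.1. By (12),
$$a_\alpha\|g_\alpha\|\le2^{(k+1)(r+1/2)}e_\alpha\le4^Je_\alpha,$$
which proves the claim.

Now $e_\alpha\|z_\alpha\|^{q-1}\le E_\alpha$, and $\|\bar x_\alpha\|\le1+\|\bar x_\alpha\|^p$ on the support of $\bar X$. Together with $\langle y,\bar y\rangle\le\|y\|^2+\|\bar y\|^2$ and (10), this gives
$$\mathcal D\Phi\le\mathcal N+\mathcal E\le2q\,\Phi. \tag{14}$$

*Step 3: stopping.* Take the paths to be right-continuous, and let $\theta=\inf\{t\le1:\mathcal N(t)>N\}$, with $\inf\emptyset=\infty$. Failure implies $\theta\le1$, and then $\mathcal N(\theta)\ge N$.

There are finitely many clocks, each of constant rate. Up to time $\theta$, the function $\Phi$, its derivative and its jumps are bounded. Dynkin's formula (see [8]) therefore shows that
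$$\Phi(t\wedge\theta)-\int_0^{t\wedge\theta}\mathcal D\Phi\,dt'$$
is a martingale. By (14) and Gronwall's lemma, $\mathbb E\,\Phi(1\wedge\theta)\le\exp(2q)\,\Phi(0)$. With (10) we conclude that
$$\mathbb P(\theta\le1)\le8q\exp(2q)\,\frac{\mathcal E}N\lesssim\frac{K^\tau}N.\qquad\square$$

We can now state the algorithm for a tolerance $\epsilon>0$.

**SOLVE** $[\epsilon,M,F]\to U_\epsilon$

For $N=1,2,4,\dots$, with independent random choices, do the following.

(i) Put $h=\epsilon/(2c_*c_1\sqrt N)$, and let $F^h$ consist of the blocks of $F$ of norm greater than $h$.

(ii) If $F^h$ has more than $N$ blocks, or if $c_*\|F-F^h\|>\epsilon/2$, pass to the next $N$.

(iii) Call **RELAX** $[F/h,N]$. If it returns $V^0$, stop with $U_\epsilon=hV^0$. Otherwise pass to the next $N$.

**Theorem 3.1.** *Assume (A1)–(A3) and (5). Every output of **SOLVE** satisfies $\|u-TU_\epsilon\|\le\epsilon$.*

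*Let $0<s<r$, and suppose that (2) has a solution for which the number $K$ in (8) is finite. Put $N_\epsilon=1+(K/\epsilon)^{1/s}$. Then **SOLVE** stops almost surely, and*
$$\mathbb E\,\#\operatorname{supp}U_\epsilon\lesssim N_\epsilon .$$
*The expected work is $O(N_\epsilon)$ if $r<1$, and $O(N_\epsilon^r\log^2(2N_\epsilon))$ if $r\ge1$.*

**Proof.** By (3), (9) and step (ii),
$$\|u-TU_\epsilon\|\le c_*\|F-F^h\|+c_*c_1h\sqrt N\le\epsilon .$$

The scaled problem has the solution $U/h$, for which (8) gives the value $K/h$. Since $1-\tau/2=s\tau$,
$$\frac{(K/h)^\tau}N\lesssim\Big(\frac{N_\epsilon}N\Big)^{s\tau}. \tag{15}$$
By Lemma 1.1 and (4), both $\#\operatorname{supp}F^h$ and $h^{-2}\|F-F^h\|^2$ are $O((K/h)^\tau)$. So the tests in (ii) are passed once $N/N_\epsilon$ is large enough. By (15) and Lemma 3.3, there is a power of two $N_1\lesssim N_\epsilon$ such that each trial with $N\ge N_1$ fails with probability at most $2^{-r-2}$.

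The trial with $N=2^jN_1$ is then reached with probability at most $2^{-j(r+2)}$. By (A3) and Lemma 3.2, a trial has expected work $O(w(N))$. The expected total work is therefore bounded by a multiple of
$$\sum_{2^j<N_1}w(2^j)+\sum_{j\ge0}2^{-j(r+2)}w(2^jN_1)\lesssim w(N_1).$$
The same sum with $N$ in place of $w(N)$ bounds the expected support. $\square$

**Theorem 3.2.** *Assume (A1)–(A3), and let $0<s<\min\{1/2,s^*\}$. Run **SOLVE** with $\vartheta=0$ and $s<r<\min\{1/2,s^*\}$. If $u=TU$ for some $U\in\ell^w_\tau$, then the expected work and the expected number of terms are*
$$O\big(1+\epsilon^{-1/s}|U|_\tau^{1/s}\big).$$

**Proof.** Condition (5) holds for any $\sigma\in(r,s^*)$, and $K=|U|_\tau$. $\square$

The order $\epsilon^{-1/s}$ cannot be improved, since even for an orthonormal basis that many terms may be needed.

## 4. Optimality for almost all solutions

For $s\ge1/2$, Theorem 3.1 requires $\vartheta>0$, so cancellation in $MU$ matters. We now show that harmful cancellation has probability zero. We assume that, for some $c>0$,
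$$\|M_{\lambda\lambda}x\|\ge c\|x\|\qquad(\lambda\in\Lambda,\ x\in H_\lambda). \tag{16}$$
Since $M_{\lambda\lambda}=v_\lambda^2\pi_\lambda L|_{H_\lambda}$, this holds if $L$ is positive definite and $\inf v_\lambda>0$. It places no restriction on the angles between the subspaces.

**Theorem 4.1.** *Assume (A1)–(A3) and (16). Let $0<s<s^*$ and $\sum_\lambda\|U^\circ_\lambda\|^\tau<\infty$. Let $\xi_\lambda$ be independent random variables in $[-2,2]$ with densities bounded by $\eta$, and consider (1) with*
$$U_\lambda=\xi_\lambda U^\circ_\lambda,\qquad f=LTU .$$
*Run **SOLVE** with $s<r<\min\{s^*,s+\frac12\}$ and $\vartheta=r$, taking $r<1$ if $s<1$. Then*
$$\mathbb E_\xi K^\tau\lesssim(1+\eta/c)\sum_\lambda\|U^\circ_\lambda\|^\tau. \tag{17}$$
*In particular $K<\infty$ for almost every $\xi$. For each such $\xi$ and every $\epsilon>0$, with $N_\epsilon=1+(K/\epsilon)^{1/s}$:*

*(a) the expected number of terms of $U_\epsilon$ is $O(N_\epsilon)$;*

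*(b) if $s<1$, the expected work is $O(N_\epsilon)$;*

*(c) if $s\ge1$, the expected work is $O(N_\epsilon^r\log^2(2N_\epsilon))$.*

**Proof.** Fix $\lambda$ with $U^\circ_\lambda\ne0$, and condition on all $\xi_\mu$ with $\mu\ne\lambda$. Then
$$F_\lambda=\xi_\lambda M_{\lambda\lambda}U^\circ_\lambda+Y$$
for a fixed vector $Y$. Let $\xi'$ be the real value of $\xi_\lambda$ that minimizes the norm of this expression. By Pythagoras' theorem and (16),
$$\|F_\lambda\|\ge c\,|\xi_\lambda-\xi'|\,\|U^\circ_\lambda\| .$$
Put $R_\lambda=\max\{1,\|U_\lambda\|/\|F_\lambda\|\}$. For $x\ge1$, the event $R_\lambda>x$ implies $|\xi_\lambda-\xi'|<2/(cx)$. Its probability is therefore at most $4\eta/(cx)$. Since $r\tau<1$,
$$\mathbb E R_\lambda^{r\tau}\le1+\frac{4\eta}c\,\frac{r\tau}{1-r\tau}.$$
Now (17) follows from
$$K^\tau\le\sum_\lambda W_\lambda^\tau\le2^\tau\sum_\lambda\|U^\circ_\lambda\|^\tau R_\lambda^{r\tau}.$$
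The choice $\vartheta=r$ satisfies (5), so Theorem 3.1 gives (a), (b) and (c). $\square$

**Remark 4.1.** The factors $\xi_\lambda$ may be uniform on an arbitrarily short interval around $1$. The positions and sizes of the coefficients $U^\circ_\lambda$ are arbitrary, and the algorithm does not know them. In (c), the exponent $r/s$ of $1/\epsilon$ can be taken arbitrarily close to $1$.

The perturbation acts on the solution, and $f$ changes with it. A particular problem, such as a smooth right-hand side with a singular solution, may lie in the exceptional set. For such a problem, only the rates in Theorem 3.2 are guaranteed in general.

The next example shows that for $s>1/2$ no algorithm can do without an exceptional set.

**Proposition 4.1.** *Let $s>1/2$ and $C>0$. There is $\beta>0$ such that, for all large $n$, a finite family of problems has the following properties.*

*(a) $L$ is the identity, the subspaces are one-dimensional, the weights are at least $1$, and $1/6$ and $7$ are frame bounds. Each column of $M$ has at most six nonzero entries. Each problem has a solution with $\ell_\tau$-norm $K_n=(n+1)^{1/\tau}$.*

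*(b) Let $\epsilon=n^{-\beta}$. Suppose that an algorithm is given $F$ and inspects at most $w$ rows or columns of $M$. Suppose that for each problem it returns, with probability at least $1/2$, an $\epsilon$-approximation with at most $N=C(K_n/\epsilon)^{1/s}$ terms. Then $w\ge2^{n-2}$.*

**Proof.** Let $\mathbb T$ be the infinite rooted binary tree, with unit vectors $\delta_v\in\ell_2(\mathbb T)$. For a vertex $v$ with parent $v^-$, put $\psi_v=\delta_{v^-}-\delta_v$. The map $g\mapsto(g(v^-))_v$ multiplies norms by $\sqrt2$, so the $\psi_v$ form a frame with bounds $(\sqrt2\mp1)^2$.

Fix a vertex $o$ of depth $n$ and add the vector $\chi_o=\delta_o$. For every other vertex $v$ of depth $n$, enlarge the space by a new orthogonal unit vector $\chi_v$ and add it to the frame. Take the spans of these vectors as subspaces and their norms as weights. Let $f=\delta_{\rm root}$. Then $f$ is the sum of $\chi_o$ and the $n$ vectors $\psi_v$ on the path to $o$. This proves (a).

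Consider an approximation with at most $N$ terms that omits $\chi_o$. Its error, restricted to $\mathbb T$, has sum $1$ and at most $2N+1$ nonzero values. The error is therefore at least $(2N+1)^{-1/2}$. If $\beta(2-1/s)>1/(s\tau)$, this exceeds $\epsilon$ for large $n$. A successful output must thus contain $\chi_o$.

The vector $F$ does not depend on $o$. Let the reference matrix be the one obtained when all the $\chi_v$ are new orthogonal vectors. A given row or column differs from the reference for at most one $o$. Fix the random choices and run the algorithm on the reference matrix, allowing $w$ inspections. For all but at most $w$ values of $o$, the run on the true matrix is the same. An output with at most $N$ terms contains $\chi_o$ for at most $N$ values of $o$. Averaging over $o$ gives $(w+N)2^{-n}\ge1/2$, and $N$ is polynomial in $n$. $\square$

Finally we consider the restriction $s<1$ in Theorem 4.1(b). We do not prove that it is necessary. We show that optimal work for some $s>1$ would yield a fast method for general sparse linear systems.

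**Proposition 4.2.** *Suppose that, for some $s>1$, an algorithm has expected work $O(N_\epsilon)$ in the setting of Theorem 4.1, with the same dependence of the constants. Fix $1<s'<s$, $\beta>0$ and $d\in\mathbb N$. Let $P$ be an $n\times n$ matrix with unit columns and at most $d$ nonzero entries in each row and column. Let $x$ be uniform in $[1,2]^n$, and put $\delta=n^{-\beta}$. Then, for large $n$, one can compute from $Px$, with work $O(n\delta^{-1/s'})$ and with probability at least $1/2$, a vector $\hat x$ such that $\|P\hat x-Px\|\le\delta\sqrt n$.*

**Proof.** Take $n$ copies of $\mathbb T$ and a small $\iota>0$, and put $\kappa=2^{-1/2-\iota}$. For a vertex $v$ with children $v'$ and $v''$, let $\varphi_v=\delta_v-\kappa(\delta_{v'}+\delta_{v''})$. Since $\kappa\sqrt2<1$, these vectors form a Riesz basis. In each tree, $\delta_{\rm root}=\sum_v\kappa^{|v|}\varphi_v$, where $|v|$ is the depth.

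Add the columns of $P$, placed on the $n$ roots. Let $L$ be the identity and $f=Px$. The hypotheses of Theorem 4.1 hold uniformly in $n$, and $F$ can be computed with work $O(n)$.

Take $\epsilon=\sqrt n\,\delta^{s/s'}$. By (17) and Markov's inequality, with probability at least $1/2$ the work, and hence the number of terms, is at most some $N=O(n\delta^{-1/s'})$. Let $\hat x$ collect the coefficients of the columns of $P$ in the output. In each tree, the output omits at least half of the $\varphi_v$ of depth $l=\lceil\log_22N\rceil$. The lower Riesz bound gives
$$\tfrac12\,2^{-2\iota l}\,\|Px-P\hat x\|^2\le C_\iota\,\epsilon^2 .$$
Thus $\|Px-P\hat x\|=O(N^\iota\epsilon)$. This is at most $\delta\sqrt n$ if $\iota$ is small enough and $n$ is large. $\square$

For comparison, the standard bound for conjugate gradients on the normal equations is $O(n\delta^{-1})$. For small $\beta$ we know of no method that lowers this exponent for all sparse matrices. Related lower bounds for methods based on matrix-vector products are proved in [9].
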